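# The price of positive definiteness in plug-in estimation of density functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** Plug-in bandwidth selectors evaluate integrals of density derivatives at a pilot estimate. This keeps the estimated matrices positive semidefinite, and it has been suggested that the guarantee slows the rate of convergence. We determine its cost for integral functionals whose integrand is smooth in the density and its first $k$ derivatives, and $\beta$-Hölder in position. The densities are $s$-Hölder on the $d$-dimensional torus, with $s>k$, and are bounded away from zero. We find the minimax rate among arbitrary estimators and among linear, calibrated, positivity-preserving ones, up to a logarithmic factor at one value of $\beta$. The second rate is attained by plugging in a genuine density, and it can be polynomially slower than the first. For $\beta>k+d/2$ there is no cost: a single density estimator is rate optimal for the density, its derivatives and all these functionals at once. Another estimator, which needs no knowledge of $s$, is asymptotically efficient for every infinitely differentiable integrand when $s>2k+d/4$. Pilots with a nonrandom kernel need $s\ge 2k+d/2$ even to be uniformly root-$n$ consistent. The new estimators solve nonconvex problems, for which we give no fast algorithm.

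**Keywords** Asymptotic efficiency · Integrated density derivatives · Minimax rate · Pilot estimator · Plug-in property · Positive definiteness

**Mathematics Subject Classification** 62G07 · 62G20

## 1 Introduction

Many smoothing procedures depend on the unknown density through integrals of its derivatives. Bandwidth selection is the standard example. Let $\mathbf X_1,\dots,\mathbf X_n$ be a $d$-variate random sample from a density $f$. The kernel density estimator with kernel $K$ and bandwidth matrix $\mathbf H$ has asymptotic mean integrated squared error

$$\mathrm{AMISE}(\mathbf H)=n^{-1}|\mathbf H|^{-1/2}\!\int\! K^2+\tfrac14 m_2(K)^2(\operatorname{vec}^T\mathbf H)\,\mathbf R(\mathsf D^{\otimes2}f)\,(\operatorname{vec}\mathbf H).\tag{1}$$

Here $m_2(K)$ is the second moment of the kernel, $\mathsf D^{\otimes r}f$ is the vector of partial derivatives of order $r$, and $\mathbf R(g)=\int gg^T$. A plug-in selector replaces $f$ in (1) by a pilot estimate.

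Wand and Jones (1994) used a different pilot for each entry of the matrix. Their selector has relative rate $n^{-4/(d+12)}$, but the estimated matrix may be indefinite. Duong and Hazelton (2003) and Chacón and Duong (2010) used one pilot for all entries, which produces a Gram matrix, and obtained the slower rate $n^{-2/(d+6)}$. Chacón and Duong (2010, Sect. 4.2) suggested that this loss is the cost of guaranteed positive definiteness.

For one fixed matrix there need be no such cost, since any good estimate can be projected onto the positive semidefinite cone. A pilot density does much more than this. It assigns a value to every functional

$$T_\varphi(f)=\int\varphi\big(\boldsymbol x,f(\boldsymbol x),\mathsf Df(\boldsymbol x),\dots,\mathsf D^{\otimes k}f(\boldsymbol x)\big)\,d\boldsymbol x\tag{2}$$

at once, and these values satisfy every inequality that the true ones must satisfy. Curvature matrices, their weighted versions, entropy, Fisher information and distances to a reference density all have the form (2). The substantial question is whether one pilot can estimate all of them as well as estimators designed separately for each, and how much is lost when it cannot.

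In this paper we answer that question for $s$-Hölder densities on the torus that are bounded away from zero. The integrands are smooth in the values of $f$ and its derivatives, and $\beta$-Hölder in $\boldsymbol x$.

- We find the exact cost of positivity for all $d$, $k$, $s>k$ and $\beta\ge0$, apart from a logarithmic factor at $\beta=k+d/2$. It can be a power of $n$. Asking further that the estimates come from a genuine density does not change the exponent.
- For $\beta>k+d/2$ there is no cost. One density estimator is minimax rate optimal for $f$, for its derivatives and for all these functionals, simultaneously in $k<s$.
- One density estimator, which depends on the data alone, is asymptotically efficient for every infinitely differentiable $\varphi$ when $s>2k+d/4$. Below this threshold no estimator is uniformly root-$n$ consistent, even for quadratic functionals.

The mechanism is visible in the identity

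$$\int\hat f^2-\int f^2=2\int f(\hat f-f)+\int(\hat f-f)^2 .$$

For rough densities the last term is much larger than the optimal error for $\int f^2$, so a good pilot must make the two terms cancel. Jones and Sheather (1991) tuned a bandwidth to obtain such a cancellation for one functional. We show that it can be arranged for all smooth integrands together. When the weights may be as rough as $f$, however, the first term is itself the error for a functional in the family. Both terms must then be small.

In Sect. 2 we set up the problem. In Sect. 3 we review the existing estimators and state the exact cost of positivity. The new pilot estimators and their asymptotic properties are given in Sect. 4. Section 5 contains two examples, and Sect. 6 some concluding remarks. Proofs are in the Appendix.

## 2 Plug-in estimators and positive rules

### 2.1 Densities, derivative vectors and integrands

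We work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with $L_p$ norms $\|\cdot\|_p$. Write $t>0$ as $t=r+\tau$, with $r$ an integer and $0<\tau\le1$. The Hölder norm $\|g\|_{(t)}$ is the largest among the supremum norms of the derivatives of order at most $r$ and the $\tau$-Hölder constants of the derivatives of order $r$. For continuous $g$ we put $\|g\|_{(0)}=\|g\|_\infty$. For $s>0$ and $L>1$, let

$$\mathcal D(s,L)=\Big\{f\ge0:\ \int f=1,\ \|f\|_{(s)}\le L\Big\},\qquad \mathcal D^+(s,L)=\{f\in\mathcal D(s,L):f\ge 1/L\}.$$

For an integer $0\le k<s$ we write throughout

$$\sigma=s-k,\qquad \theta=\frac{4\sigma}{4s+d}.$$

Thus $\theta>1/2$ if and only if $s>2k+d/4$.

Using the vectorization of Chacón and Duong (2010), we stack $f,\mathsf Df,\dots,\mathsf D^{\otimes k}f$ into one vector $\mathsf Jf\in\mathbb R^N$, where $N=1+d+\dots+d^k$. Its coordinates are denoted by $\partial^\alpha f$, with $|\alpha|\le k$ the order of the derivative. The corresponding coordinates of $\boldsymbol u\in\mathbb R^N$ are denoted by $u_\alpha$.

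An *integrand of order $k$* is a real function $\varphi(\boldsymbol x,\boldsymbol u)$ on $\mathbb T\times\mathbb R^N$ that is continuous, together with all its derivatives in $\boldsymbol u$. Put $M_0=\lceil s\rceil+4$ and $M=M_0+N+1$. For $\beta\ge0$, define

$$[\varphi]_\beta=\max_{|\iota|\le M}\ \sup_{\boldsymbol u\in[-3L,3L]^N}\big\|\partial_{\boldsymbol u}^\iota\varphi(\cdot,\boldsymbol u)\big\|_{(\beta)},\qquad \Phi_\beta=\{\varphi:[\varphi]_\beta\le1\}.$$

The entries of $\mathbf R(\mathsf D^{\otimes k}f)$ have $[\varphi]_\beta<\infty$ for every $\beta$. Finite values of $\beta$ arise from weight functions and reference densities of limited smoothness.

### 2.2 Three minimax risks

A *rule* assigns a statistic $\hat T(\varphi)$ to every integrand $\varphi$ of order $k$. We call it *positive* if, for every sample, it has the following properties.

(P1) *Linearity*: the map $\varphi\mapsto\hat T(\varphi)$ is linear.

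(P2) *Calibration*: $\hat T(w)=\int w$ whenever $w$ depends on $\boldsymbol x$ only.

(P3) *Positivity*: $\hat T(\varphi^2)\ge0$ for every $\varphi$.

Given (P1), condition (P3) says that every estimated Gram matrix $(\hat T(\varphi_i\varphi_j))_{i,j}$ is positive semidefinite. A *plug-in rule* has the form $\hat T(\varphi)=T_\varphi(\hat f)$, where $\hat f$ is a $k$ times continuously differentiable probability density that does not depend on $\varphi$. Every plug-in rule is positive.

We denote by $\mathcal R_n^{\rm all}\le\mathcal R_n^{\rm pos}\le\mathcal R_n^{\rm plug}$ the values of

$$\inf_{\hat T}\ \sup_{\varphi\in\Phi_\beta}\ \sup_{f\in\mathcal D^+(s,L)}\mathbb E\big|\hat T(\varphi)-T_\varphi(f)\big|\tag{3}$$

when the infimum is over all rules, positive rules and plug-in rules, respectively. The ratio $\mathcal R_n^{\rm pos}/\mathcal R_n^{\rm all}$ is the price of positive definiteness.

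## 3 Estimation of integral functionals

### 3.1 The existing proposals

#### 3.1.1 Estimators designed for one functional

Bickel and Ritov (1988) found the rate $n^{-\min\{1/2,\theta\}}$ for univariate integrated squared derivatives. Birgé and Massart (1995) extended the lower bound to general integral functionals and constructed root-$n$ estimators in the regular range. Laurent (1997) obtained efficient ones. Wu et al. (2014) gave root-$n$ estimators of the multivariate functionals in (1) for sufficiently smooth densities.

At low smoothness, cubic corrections are needed. For $k=0$ they were developed by Kerkyacharian and Picard (1996), Tchetgen et al. (2008) and Mukherjee et al. (2015). The general method is that of higher-order influence functions (Robins et al. 2008). These corrections have no fixed sign, so they do not guarantee (P3). Higher-order targeted estimation (van der Laan et al. 2021) restores the plug-in form by tailoring the density estimate to the chosen functional.

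#### 3.1.2 Estimators designed to be plugged in

Goldstein and Messer (1992) studied undersmoothed kernel pilots. Bickel and Ritov (2003) asked when a minimax density estimator can also be efficient for many functionals. They showed that this is impossible for all expectations of bounded functions and possible for the distribution function. The idea of choosing a density to match preliminary estimates of the functionals goes back at least to their work, and we use it below.

Recent estimators that are efficient for many functionals at once include those of Cho et al. (2024) and Hou et al. (2026). Such analyses require a second-order remainder to be negligible. If that remainder is bounded by the squared error of the pilot, the requirement on Hölder balls is $s>2k+d/2$. For symmetric properties of discrete distributions, universal plug-in estimators that go beyond first-order analysis were found by Acharya et al. (2017) and Han et al. (2018). We know of no counterpart for the functionals (2), and of no earlier determination of the cost of (P3).

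#### 3.1.3 Problems with kernel pilots

For kernel pilots with nonrandom tuning the cost is real, and no choice of kernel or pilot bandwidth matrix removes it.

**Proposition 1** *Let $\hat f=n^{-1}\sum_iW_n(\cdot-\mathbf X_i)$, where $W_n$ is any nonrandom, $k$ times continuously differentiable real function on $\mathbb T$ with integral one. For $T(f)=\operatorname{tr}\mathbf R(\mathsf D^{\otimes k}f)$,*

$$\sup_{f\in\mathcal D^+(s,L)}\mathbb E|T(\hat f)-T(f)|\ge c\,n^{-2\sigma/(2s+d)},$$

*where $c>0$ does not depend on $W_n$ or $n$.*

This exponent is always smaller than $\theta$, and it reaches $1/2$ only when $s\ge2k+d/2$.

### 3.2 The exact price of positivity

Define

$$\gamma=\min\Big\{\frac12,\ \frac{4\sigma}{4s+d},\ \frac{\sigma+\beta}{2s}\Big\},\qquad \gamma_+=\min\Big\{\gamma,\ \frac{\sigma+\beta}{\sigma+\min(\sigma,\beta)+2k+d}\Big\}.$$

**Theorem 1** *Let $d\ge1$, $0\le k<s$, $L>1$ and $\beta\ge0$. Then*

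$$\mathcal R_n^{\rm all}\asymp n^{-\gamma},\qquad \mathcal R_n^{\rm pos}\asymp\mathcal R_n^{\rm plug}\asymp n^{-\gamma_+},$$

*except that, when $\beta=k+d/2>\sigma$, the last two risks are only shown to lie between constant multiples of $n^{-\gamma_+}$ and $n^{-\gamma_+}(\log n)^3$. The rate $n^{-\gamma}$ is attained by a rule satisfying* (P1) *and* (P2).

By the last statement, any gap between $\gamma$ and $\gamma_+$ is caused by positivity. The lower bounds use only integrands that are polynomials of degree at most two in one derivative of $f$.

There are two regimes. For $\beta\le\sigma$, the proof shows that a kernel estimator, undersmoothed if $\beta<\sigma$ and modified on an event of small probability, is rate optimal among all positive rules. For $\beta>\sigma$ and $s<2k+d/2$, we have $\gamma_+>2\sigma/(2s+d)$, so none of the kernel pilots of Proposition 1 is optimal.

The conditions for the parametric exponent are simple. We have $\gamma=1/2$ if and only if $s\ge2k+d/4$ and $\beta\ge k$. We have $\gamma_+=1/2$ if and only if, in addition,

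$$\beta+\max(\beta,\,s-k)\ge 2k+d .$$

## 4 A new pilot estimator for all functionals

### 4.1 The method

Let $e_{\boldsymbol\nu}(\boldsymbol x)=\exp(2\pi i\boldsymbol\nu^T\boldsymbol x)$ for $\boldsymbol\nu\in\mathbb Z^d$. Fix an even, infinitely differentiable $\chi:\mathbb R^d\to[0,1]$ that equals one on the ball of radius $1/2$ and vanishes outside the unit ball. Let $S_j$ be the convolution operator that multiplies the $\boldsymbol\nu$th Fourier coefficient by $\chi(2^{-j}\boldsymbol\nu)$. Let $\Pi_l$ be the orthogonal projection onto the frequencies $|\boldsymbol\nu|\le2^l$. Put

$$j_0=\lfloor(\log_2n)/(2s+d)\rfloor,\qquad \bar l=j_0-3,$$

and assume that $n$ is large enough for $\bar l\ge0$.

For $\boldsymbol\xi\in\mathbb R^N$, write $F_{\boldsymbol\xi}(\boldsymbol u)=\exp(i\boldsymbol\xi^T\boldsymbol u)$ and $\langle\boldsymbol\xi\rangle=1+|\boldsymbol\xi|$. Every functional (2) is linear in the functions $F_{\boldsymbol\xi}(\mathsf Jf)$. We estimate these functions at each spatial resolution $l$, and then look for a density that reproduces the estimates. Let $\mathcal D$ be any nonempty subset of $\mathcal D(s,L)$.

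1. Split the sample into halves, with empirical measures $\mathbb P^{(1)}$ and $\mathbb P^{(2)}$. Choose $\tilde f$ to minimize $\|g-S_{j_0}\mathbb P^{(1)}\|_8$ over $g\in\mathcal D(s,L)$, to within $2^{-j_0s}$.

2. Put $A_0=S_{j_0}$ and $A_a=S_{j_0+a}-S_{j_0+a-1}$ for $a\ge1$. For $\boldsymbol a\in\mathbb N_0^m$, let $\mathbf U_{\boldsymbol a}(\boldsymbol x)$ be the average of
$$\bigotimes_{t=1}^m\mathsf JA_{a_t}(\delta_{\mathbf X_{i_t}}-\tilde f)(\boldsymbol x)$$
over all $m$-tuples of distinct indices $i_1,\dots,i_m$ from the second half. Here $\delta_{\boldsymbol y}$ is the unit mass at $\boldsymbol y$.

3. Write $|\boldsymbol a|=\sum_ta_t$, and set
$$\kappa(\boldsymbol a)=s|\boldsymbol a|+\frac d2\big(|\boldsymbol a|-\max_ta_t\big),\qquad \lambda_l=\frac d2(j_0-l).$$
For every $k<s$, $0\le l\le\bar l$ and $\boldsymbol\xi\in\mathbb R^N$, define
$$\hat G_{l,\boldsymbol\xi}=F_{\boldsymbol\xi}(\mathsf J\tilde f)+\sum_{m=1}^3\frac1{m!}\sum_{\boldsymbol a\in\mathbb N_0^m:\ \kappa(\boldsymbol a)\le\lambda_l}\mathsf D^{\otimes m}F_{\boldsymbol\xi}(\mathsf J\tilde f)^T\,\mathbf U_{\boldsymbol a}.\tag{4}$$

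4. Put $\rho_l=(2^{ld/2}/n)^\theta$, $r_l=2^{l(k+d/2)}n^{-1/2}+\rho_l$ and $\omega_l=\{1+\min(l,\bar l-l)\}^{-2}$. Choose $\hat f$ to minimize, over $g\in\mathcal D$ and to within 1, the criterion
$$\mathrm{CR}(g)=2^{j_0s}\|g-\tilde f\|_2+\sum_{k<s}\sum_{l=0}^{\bar l}\frac{\omega_l}{r_l}\int_{\mathbb R^N}\big\|\Pi_l\{\hat G_{l,\boldsymbol\xi}-F_{\boldsymbol\xi}(\mathsf Jg)\}\big\|_2\,\frac{d\boldsymbol\xi}{\langle\boldsymbol\xi\rangle^{M}}.\tag{5}$$

In (5), the quantities $\mathsf J$, $N$, $M$, $r_l$ and $\hat G_{l,\boldsymbol\xi}$ depend on $k$. The criteria are continuous on $\mathcal D(s,L)$ for the supremum norm. Each choice is therefore made measurably by taking the first admissible member of a fixed countable dense subset.

Formula (4) is a truncated third-order correction of the kind used by Kerkyacharian and Picard (1996) and Robins et al. (2008). Here it estimates a function, and the truncation depends on the resolution $l$. This dependence is what gives the sharp rate in $\beta$.

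### 4.2 Asymptotics

The estimator $\hat f$ depends on $s$, $L$ and $\mathcal D$, but not on $k$, $\beta$ or $\varphi$. The next two theorems do not require $f$ to be bounded away from zero.

**Theorem 2** *Let $\mathcal D\subset\mathcal D(s,L)$ be nonempty. The estimator $\hat f$ belongs to $\mathcal D$ for every sample. For every $k<s$ and every $\beta\ge0$ with $\beta\ne k+d/2$, uniformly over $f\in\mathcal D$,*

$$\mathbb E\|\mathsf D^{\otimes k}(\hat f-f)\|_2\le Cn^{-\sigma/(2s+d)},\tag{6}$$

$$\mathbb E\sup_{\varphi\in\Phi_\beta}|T_\varphi(\hat f)-T_\varphi(f)|\le C\big\{n^{-1/2}+n^{-\theta}+n^{-(\sigma+\beta)/(2s+d)}\big\}.\tag{7}$$

*For $\beta=k+d/2$, the bound* (7) *holds with an additional factor $(\log n)^3$.*

The bound (6) is the usual minimax rate for density derivatives. In (7) the supremum is inside the expectation. For $k=0$, its last term is the known rate for the linear functionals alone (Uppal et al. 2019). When $\beta>k+d/2$ that term is negligible, and (7) becomes the optimal rate for the single functional $\int(\partial^kf/\partial x_1^k)^2$.

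When $s>2k+d/4$, define

$$I_\varphi=\sum_\alpha(-1)^{|\alpha|}\,\partial^\alpha\Big\{\frac{\partial\varphi}{\partial u_\alpha}\big(\cdot,\mathsf Jf(\cdot)\big)\Big\}.$$

Integration by parts shows that $I_\varphi-\int I_\varphi f$ is the efficient influence function of $T_\varphi$ in the nonparametric model.

**Theorem 3** *There is an estimator $f_n^*$, depending only on the data and always an infinitely differentiable probability density on $\mathbb T$, with the following property. Let $f$ be any density with $\|f\|_{(s)}<\infty$, let $k<s$, and let $\varphi$ be infinitely differentiable in $(\boldsymbol x,\boldsymbol u)$ on a neighbourhood of the graph of $\mathsf Jf$. Then, for every $\epsilon>0$:*

(i) $\|\mathsf D^{\otimes k}(f_n^*-f)\|_2=O_P(n^{-\sigma/(2s+d)+\epsilon})$.

(ii) *If $s\le2k+d/4$, then $T_\varphi(f_n^*)-T_\varphi(f)=O_P(n^{-\theta+\epsilon})$.*

(iii) *If $s>2k+d/4$, then*
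$$T_\varphi(f_n^*)-T_\varphi(f)=\frac1n\sum_{i=1}^n\Big\{I_\varphi(\mathbf X_i)-\int I_\varphi f\Big\}+o_P(n^{-1/2}).$$

By the delta method, part (iii) extends to smooth functions of finitely many such functionals. For positive densities, it shows that the same estimator is efficient for entropy when $s>d/4$, for Fisher information when $s>2+d/4$, and for $\mathbf R(\mathsf D^{\otimes2}f)$ when $s>4+d/4$.

## 5 Examples

### 5.1 Bivariate curvature functionals

Take $d=2$, $k=2$ and $s=9/2$. This is the least smoothness for which $\mathbf R(\mathsf D^{\otimes2}f)$ can be estimated at rate $n^{-1/2}$. Theorem 1 gives the following exponents.

| Smoothness $\beta$ in position | 0 | 1 | 2 | 5/2 | $>3$ |
|---|---|---|---|---|---|
| Arbitrary rules, $\gamma$ | 5/18 | 7/18 | 1/2 | 1/2 | 1/2 |
| Positive or plug-in rules, $\gamma_+$ | 5/18 | 7/19 | 3/7 | 5/11 | 1/2 |

With twice differentiable weights, every functional is root-$n$ estimable, but no positive rule improves on $n^{-3/7}$ uniformly. With $\beta>3$, one pilot is root-$n$ consistent for all of them. The kernel pilots of Proposition 1 never improve on $n^{-5/11}$.

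### 5.2 Unconstrained bandwidth matrices

Let $s>2$, and let $\mathcal D$ consist of the members of $\mathcal D(s,L)$ supported in $[1/4,3/4]^d$, with $L$ large enough for this set to be nonempty. They may be regarded as densities on $\mathbb R^d$.

For $g\in\mathcal D$, the quadratic form in (1) is positive definite on symmetric matrices. Indeed, if it vanishes at $\mathbf H$, then $\boldsymbol t^T\mathbf H\boldsymbol t$ times the characteristic function of $g$ vanishes identically, so $\mathbf H=0$. Hence (1) has a positive definite Hessian and a unique minimizer. By the implicit function theorem, that minimizer is $n^{-2/(d+4)}$ times a smooth function of the quadratic form.

The selector obtained by plugging $\hat f$ into (1) therefore exists for every sample. By Theorem 2, for $f\in\mathcal D$ its relative rate of convergence to $\mathbf H_{\rm AMISE}$ is

$$n^{-\min\{1/2,\ 4(s-2)/(4s+d)\}}.$$

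With the six bounded derivatives assumed by Chacón and Duong (2010), this is $n^{-1/2}$ for $d\le8$. It is faster than $n^{-4/(d+12)}$ in every dimension.

## 6 Concluding remarks

Positive definiteness does have a price, and Theorem 1 shows when it has to be paid. In the setting studied here, it arises only for families of functionals that depend roughly on position. For the curvature functionals of ordinary bandwidth selection, a slow rate comes from the choice of pilot and can be avoided. Nor is there any statistical need to retune the pilot for each order of derivative.

Several questions remain. The minimization of (5) is not convex, and we have no polynomial-time algorithm for it. Theorems 2 and 3 thus describe what a pilot can achieve, and they do not yet give a practical selector. We have not decided whether a logarithm is needed at $\beta=k+d/2$. The factor $n^\epsilon$ in Theorem 3(ii) is probably not sharp, although some loss in mean squared error is unavoidable when $s$ is unknown (Efromovich and Low 1996). Finally, our results do not cover densities with unbounded support, or nonsmooth integrands such as the one in $\int|\operatorname{vec}^T\mathbf H\,\mathsf D^{\otimes2}f|$.

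## Appendix: Proofs

Constants $c$ and $C$ may depend on $d$, $s$, $L$, $k$, $\beta$ and the indices of the norms involved. They do not depend on $n$, $f$, $l$ or $\boldsymbol\xi$. For a signed measure or function $\mu$, we write $\mu[w]$ for the integral of $w$ against $\mu$. The empirical measure of the whole sample is $\mathbb P_n$.

### Proof of Proposition 1

Let $R$ be the maximal risk, and let $W_{\boldsymbol\nu}$ and $f_{\boldsymbol\nu}$ be the Fourier coefficients of $W_n$ and $f$. The bias of $T(\hat f)$ is

$$\sum_{\boldsymbol\nu\ne0}|2\pi\boldsymbol\nu|^{2k}\Big[n^{-1}|W_{\boldsymbol\nu}|^2+\{(1-n^{-1})|W_{\boldsymbol\nu}|^2-1\}|f_{\boldsymbol\nu}|^2\Big].$$

Put $m=n^{1/(2s+d)}$. If $|W_{\boldsymbol\nu}|^2\ge1/2$ for all $0<|\boldsymbol\nu|\le m$, the bias at $f=1$ gives $R\ge cm^{2k+d}/n=cm^{-2\sigma}$.

Otherwise, choose $0<|\boldsymbol\nu|\le m$ with $|W_{\boldsymbol\nu}|^2<1/2$. For a small constant $c_0$, the density $1+c_0|\boldsymbol\nu|^{-s}\cos(2\pi\boldsymbol\nu^T\boldsymbol x)$ lies in $\mathcal D^+(s,L)$. The bias there differs from the bias at $f=1$ by at least $c|\boldsymbol\nu|^{-2\sigma}$. Hence $2R\ge cm^{-2\sigma}$. □

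### Auxiliary results

Let $\Lambda_j$ be the convolution kernel of $S_j$. It is the periodization of a dilated Schwartz function with integral one and vanishing moments of all positive orders. This gives the standard bounds

$$\|\partial^\alpha\Lambda_j\|_p\le C2^{j(|\alpha|+d-d/p)}\qquad(1\le p\le\infty),\tag{8}$$

$$\|\partial^\alpha(g-S_jg)\|_\infty\le C2^{-j(t-|\alpha|)}\|g\|_{(t)}\qquad(|\alpha|\le t),\tag{9}$$

$$\|\partial^\alpha S_jg\|_\infty\le C2^{j(|\alpha|-t)_+}\|g\|_{(t)}.\tag{10}$$

No logarithm appears in (10) when $|\alpha|=t$, since $\partial^\alpha g$ is then essentially bounded. Rosenthal's inequality and (8) give, for $p\ge2$, $f\le L$ and $2^{jd}\le Cn$,

$$\mathbb E\|\mathsf JS_j(\mathbb P_n-f)\|_p^p\le C\big(2^{j(2k+d)}/n\big)^{p/2}.\tag{11}$$

For $0\le l\le j-3$ and $|\alpha|\le k$, we also have

$$\big\|\Pi_l\{w\,\partial^\alpha(g-S_jg)\}\big\|_2\le C2^{-j(t+\sigma)}\|w\|_{(t)}\|g\|_{(s)}.\tag{12}$$

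Indeed, $(S_{j-3}w)\,\partial^\alpha(g-S_jg)$ has no frequencies with $|\boldsymbol\nu|\le2^l$. So $w$ may be replaced by $w-S_{j-3}w$, and (9) applies to both factors. In particular, (12) bounds the integral of $w\,\partial^\alpha(g-S_jg)$.

Next, multiply $\varphi\in\Phi_\beta$ by a fixed smooth function of $\boldsymbol u$ that equals one on $[-2L,2L]^N$ and is supported in $[-3L,3L]^N$. Fourier inversion and $M$ integrations by parts give, for $\boldsymbol u\in[-2L,2L]^N$,

$$\varphi(\boldsymbol x,\boldsymbol u)=\int c_{\boldsymbol\xi}(\boldsymbol x)F_{\boldsymbol\xi}(\boldsymbol u)\,d\boldsymbol\xi,\qquad\|c_{\boldsymbol\xi}\|_{(\beta)}\le C\langle\boldsymbol\xi\rangle^{-M}.\tag{13}$$

The coefficients $c_{\boldsymbol\xi}$ are linear in $\varphi$, and $\langle\boldsymbol\xi\rangle^{M_0-M}$ is integrable. By the chain rule, for $g\in\mathcal D(s,L)$,

$$\big\|(\partial F_{\boldsymbol\xi}/\partial u_\alpha)(\mathsf Jg)\big\|_{(\sigma)}\le C\langle\boldsymbol\xi\rangle^{\lceil s\rceil+1}.\tag{14}$$

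The first lemma explains the truncation in (4).

**Lemma 1** *For $\lambda\ge0$, let $\Sigma_m(\lambda)=\sum_{\boldsymbol a\in\mathbb N_0^m}2^{-\sigma|\boldsymbol a|}\min\{1,2^{\kappa(\boldsymbol a)-\lambda}\}$. Then $\Sigma_2(\lambda)\le C2^{-\theta\lambda}$ and $\Sigma_3(\lambda)\le C2^{-\theta\lambda/2}$.*

*Proof* For $m=2$, put $t=a_1+a_2$ and $e=|a_1-a_2|$, so that $\kappa(\boldsymbol a)=(s+d/4)t-de/4$. Since $0<\sigma<s+d/4$, for fixed $e$ the terms increase geometrically in $t$ up to $t=(\lambda+de/4)/(s+d/4)$ and decrease geometrically afterwards. Their sum is at most $C2^{-\theta(\lambda+de/4)}$. Summing over $e$ gives the first bound.

For $m=3$, use $\min(1,y)\le y^{\theta/2}$ and $\kappa(\boldsymbol a)\le(s+d/2)|\boldsymbol a|$. The resulting series converges because $\theta(s+d/2)/2<\sigma$. □

Now let $f\in\mathcal D(s,L)$, and put

$$\Delta=f-\tilde f,\qquad \Xi=1+2^{j_0s}\|\Delta\|_8,\qquad\eta=2^{-j_0\sigma},\qquad j_1=j_0+\lfloor\lambda_l/s\rfloor .$$

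Step 1 gives $\|\Delta\|_8\le2\|S_{j_0}\mathbb P^{(1)}-f\|_8+2^{-j_0s}$. Hence $\mathbb E\,\Xi^8\le C$, by (9) and (11) with $k=0$. From $n\asymp2^{j_0(2s+d)}$, $\lambda_l\le dj_0/2$ and $\theta\le\sigma/s$, we obtain

$$\eta^22^{-\theta\lambda_l}\asymp\rho_l,\qquad\eta\le2^{-\theta\lambda_l/2},\qquad2^{-sj_1}\asymp2^{ld/2}n^{-1/2},\qquad2^{-2\sigma j_1}\le C\rho_l.\tag{15}$$

Write $\mathbb E_2$ for expectation given the first half of the sample, and $v_\alpha=(\partial F_{\boldsymbol\xi}/\partial u_\alpha)(\mathsf J\tilde f)$.

**Lemma 2** (Nonlinear terms) *We have*

$$\hat G_{l,\boldsymbol\xi}-F_{\boldsymbol\xi}(\mathsf Jf)=\sum_\alpha v_\alpha\,\partial^\alpha S_{j_1}(\mathbb P^{(2)}-f)-\sum_\alpha v_\alpha\,\partial^\alpha(\Delta-S_{j_1}\Delta)+B+V,\tag{16}$$

*where $\|B\|_2\le C\langle\boldsymbol\xi\rangle^4\,\Xi^4\rho_l$ and, for every bounded nonrandom function $w$,*

$$\Big(\mathbb E_2\Big|\int wV\Big|^2\Big)^{1/2}\le C\langle\boldsymbol\xi\rangle^3\,\Xi^2\,\|w\|_\infty\,2^{-ld/2}\rho_l .$$

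*Proof* Put $\boldsymbol\Delta_a=\mathsf JA_a\Delta$. Using (8) for $a=0$ and (9) for $a\ge1$,

$$\|\boldsymbol\Delta_a\|_8\le C\,\Xi\,\eta\,2^{-\sigma a},\qquad\sum_a\boldsymbol\Delta_a=\mathsf J\Delta,\qquad\mathbb E_2\mathbf U_{\boldsymbol a}=\bigotimes_t\boldsymbol\Delta_{a_t}.$$

Expand $F_{\boldsymbol\xi}(\mathsf Jf)$ about $\mathsf J\tilde f$ to third order and subtract the result from (4). The terms with $m=1$ give the two sums in (16). Let $V$ be the sum of the terms of (4) with $m=2,3$, with each $\mathbf U_{\boldsymbol a}$ replaced by $\mathbf U_{\boldsymbol a}-\mathbb E_2\mathbf U_{\boldsymbol a}$. Then $-B$ consists of the Taylor remainder and the terms with $m=2,3$ and $\kappa(\boldsymbol a)>\lambda_l$. Hölder's inequality gives

$$\|B\|_2\le C\langle\boldsymbol\xi\rangle^4\,\Xi^4\{\eta^4+\eta^2\Sigma_2(\lambda_l)+\eta^3\Sigma_3(\lambda_l)\}.$$

The expression in braces is at most $C\rho_l$, by Lemma 1 and (15).

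For $V$, fix $\boldsymbol a$ and one coordinate of the Kronecker product. Its $t$th factor is a coordinate of $\boldsymbol\Delta_{a_t}(\boldsymbol x)$ plus the centred variable

$$\Gamma_t(\boldsymbol x-\mathbf X_{i_t})-\mathbb E\,\Gamma_t(\boldsymbol x-\mathbf X_{i_t}),$$

where $\Gamma_t$ is a derivative of order at most $k$ of the kernel of $A_{a_t}$. Multiplying out, the contribution to $\int wV$ is a sum of completely degenerate $U$-statistics, one for each nonempty $I\subset\{1,\dots,m\}$. The kernel for $I$ is obtained by centring, in each variable, the function

$$H_I\big((\boldsymbol y_t)_{t\in I}\big)=\int W(\boldsymbol x)\prod_{t\in I}\Gamma_t(\boldsymbol x-\boldsymbol y_t)\,d\boldsymbol x.$$

Here $W$ collects the remaining factors. At most two indices lie outside $I$, so

$$\|W\|_2\le\langle\boldsymbol\xi\rangle^3\|w\|_\infty\prod_{t\notin I}\|\boldsymbol\Delta_{a_t}\|_4 .$$

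Centring is an orthogonal projection and $f\le L$. The conditional standard deviation of this $U$-statistic is therefore at most $Cn^{-|I|/2}\|H_I\|_2$.

Let $t^*\in I$ have the largest $a_t$. Apply the Cauchy–Schwarz inequality with the weight $|\Gamma_{t^*}(\boldsymbol x-\boldsymbol y_{t^*})|$, and then integrate over the $\boldsymbol y_t$. This gives

$$\|H_I\|_2\le\|W\|_2\,\|\Gamma_{t^*}\|_1\prod_{t\in I\setminus\{t^*\}}\|\Gamma_t\|_2 .$$

Now use (8) and the relation $n^{-1/2}2^{(j_0+a)(k+d/2)}\asymp\eta\,2^{-\sigma a}2^{(s+d/2)a}$. The standard deviation is at most

$$C\langle\boldsymbol\xi\rangle^3\,\Xi^2\|w\|_\infty\,\eta^m\,2^{-\sigma|\boldsymbol a|}\,2^{\kappa(\boldsymbol a_I)-dj_0/2},$$

where $\boldsymbol a_I=(a_t)_{t\in I}$. We have $\kappa(\boldsymbol a_I)\le\kappa(\boldsymbol a)\le\lambda_l$ and $dj_0/2=\lambda_l+ld/2$. Summing over the retained $\boldsymbol a$ by Minkowski's inequality gives the bound

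$$C\langle\boldsymbol\xi\rangle^3\,\Xi^2\|w\|_\infty2^{-ld/2}\{\eta^2\Sigma_2(\lambda_l)+\eta^3\Sigma_3(\lambda_l)\}.$$

Lemma 1 and (15) complete the proof. □

**Lemma 3** *The following bounds hold uniformly over $f\in\mathcal D(s,L)$ and nonrandom $w$.*

(i) *For $0\le l\le\bar l$,* $\ \mathbb E\|\Pi_l\{\hat G_{l,\boldsymbol\xi}-F_{\boldsymbol\xi}(\mathsf Jf)\}\|_2\le C\langle\boldsymbol\xi\rangle^{M_0}r_l$.

(ii) $\mathbb E\big|\int w\{\hat G_{0,\boldsymbol\xi}-F_{\boldsymbol\xi}(\mathsf Jf)\}\big|\le C\langle\boldsymbol\xi\rangle^{M_0}\|w\|_{(\beta)}\,n^{-\gamma}$.

(iii) *If $\theta>1/2$, so that $\sigma>k$, then*
$$\mathbb E\Big|\int w\{\hat G_{0,\boldsymbol\xi}-F_{\boldsymbol\xi}(\mathsf Jf)\}-(\mathbb P^{(2)}-f)[I_{wF_{\boldsymbol\xi}}]\Big|\le C\langle\boldsymbol\xi\rangle^{M_0}\|w\|_{(\sigma)}\big\{n^{-\theta}+n^{-1/2}2^{-j_0(\sigma-k)}\big\}.$$

*Proof* We suppress powers of $\langle\boldsymbol\xi\rangle$, which are at most $M_0$ by (14) and Lemma 2. The integral of $w$ against the first sum in (16) is

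$$\sum_\alpha(-1)^{|\alpha|}(\mathbb P^{(2)}-f)\big[\partial^\alpha S_{j_1}(wv_\alpha)\big].\tag{17}$$

It is conditionally centred, with standard deviation at most $Cn^{-1/2}\sum_\alpha\|\partial^\alpha S_{j_1}(wv_\alpha)\|_2$.

(i) There are at most $C2^{ld}$ frequencies with $|\boldsymbol\nu|\le2^l$. By Parseval's identity and Lemma 2, the terms $B$ and $V$ contribute at most $C\rho_l$. By (12), (14) and (15), so does the second sum in (16).

For $|\boldsymbol\nu|\le2^l$ we have $S_{j_1}(e_{\boldsymbol\nu}v_\alpha)=S_{j_1}(e_{\boldsymbol\nu}S_{j_1+2}v_\alpha)$. Parseval's identity and (10) then give

$$\|\partial^\alpha S_{j_1}(e_{\boldsymbol\nu}v_\alpha)\|_2\le C\{2^{lk}+2^{j_1(k-\sigma)_+}\}.$$

So the first sum in (16) contributes at most $C2^{ld/2}n^{-1/2}\{2^{lk}+2^{j_1(k-\sigma)_+}\}$. If $\sigma\ge k$, this is at most $Cr_l$. If $\sigma<k$, its second part is of order $2^{-2\sigma j_1}\le C\rho_l$, by (15).

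(ii) Now $l=0$, $\rho_0=n^{-\theta}$ and $2^{j_1}\asymp n^{1/(2s)}$. Put $t=\min(\beta,\sigma)$, so that $\|wv_\alpha\|_{(t)}\le C\|w\|_{(\beta)}$. By (10) and (12), the two sums in (16) contribute at most $C\|w\|_{(\beta)}$ times

$$n^{-1/2}2^{j_1(k-t)_+}+2^{-j_1(\sigma+t)}\le C\{n^{-1/2}+n^{-(\sigma+t)/(2s)}\}.$$

This is at most $Cn^{-\gamma}$, because $\sigma/s\ge\theta$. Lemma 2 bounds the remaining terms.

(iii) As in (ii) with $\beta=\sigma$, all terms other than (17) contribute at most $C\|w\|_{(\sigma)}n^{-\theta}$. Put $y=wv_\alpha$ and $y^0=w\,(\partial F_{\boldsymbol\xi}/\partial u_\alpha)(\mathsf Jf)$, and write

$$S_{j_1}y-y^0=S_{j_0}(y-y^0)+(S_{j_1}-S_{j_0})y-(y^0-S_{j_0}y^0).$$

We have $\|y-y^0\|_2\le C\|w\|_\infty\Xi\eta$. Hence (8), (9) and (14) give

$$\|\partial^\alpha(S_{j_1}y-y^0)\|_2\le C\|w\|_{(\sigma)}\,\Xi\,2^{-j_0(\sigma-k)}.$$

Replacing $S_{j_1}y$ by $y^0$ in (17) yields $(\mathbb P^{(2)}-f)[I_{wF_{\boldsymbol\xi}}]$, with an error of the stated size. □

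### Proof of Theorem 1

*Upper bound for arbitrary rules.* With $c_{\boldsymbol\xi}$ as in (13), let $\check T(\varphi)$ be the real part of $\iint c_{\boldsymbol\xi}\,\hat G_{0,\boldsymbol\xi}\,d\boldsymbol x\,d\boldsymbol\xi$. This rule is linear, and its risk is $O(n^{-\gamma})$ by Lemma 3(ii). The rule

$$\varphi\mapsto\check T\big(\varphi-\varphi(\cdot,0)\big)+\int\varphi(\boldsymbol x,0)\,d\boldsymbol x$$

has risk of the same order and satisfies both (P1) and (P2).

*Upper bound for plug-in rules.* For $\beta>\sigma$, apply Theorem 2, proved below, with $\mathcal D=\mathcal D^+(s,L)$.

For $\beta\le\sigma$, let $\check f=S_j\mathbb P_n$ with

$$2^j\asymp n^{1/\max\{2s,\ \sigma+\beta+2k+d\}}.$$

This function integrates to one. Use it if it is nonnegative and $\mathsf J\check f$ takes values in $[-2L,2L]^N$. Otherwise use the uniform density.

The ratio $2^{j(2k+d)}/n$ is bounded by a negative power of $n$. Also, (8) gives $\|g\|_\infty\le C2^{jd/p}\|g\|_p$ when $g$ has frequencies at most $2^j$. So (9), and (11) with $p$ large, show that $\|\mathsf J(\check f-f)\|_\infty\le1/L$ outside an event of probability $O(1/n)$. On that exceptional event the error is at most 2. Off it, $\check f$ is used, and

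$$T_\varphi(\check f)-T_\varphi(f)=\sum_\alpha\int w_\alpha\,\partial^\alpha(\check f-f)+O\big(\|\mathsf J(\check f-f)\|_2^2\big),\qquad w_\alpha=\frac{\partial\varphi}{\partial u_\alpha}(\cdot,\mathsf Jf).$$

By (13) and (14), $\|w_\alpha\|_{(\beta)}\le C$. Therefore (9)–(12) bound the risk by a constant times

$$2^{-j(\sigma+\beta)}+n^{-1/2}2^{j(k-\beta)_+}+2^{j(2k+d)}/n .$$

By the choice of $j$, the third term is at most a constant times the first. So is the second when $\beta<k$, because $n^{-1/2}\le C2^{-js}$. The risk is thus $O(n^{-1/2}+2^{-j(\sigma+\beta)})=O(n^{-\gamma_+})$.

*Test densities.* Write $\partial_1=\partial/\partial x_1$. Take an infinitely differentiable $b$, compactly supported in $(0,1)^d$, with $\int b=0$ and $\int(\partial_1^kb)^2=1$. For a positive integer $1/h$, divide the torus into $h^{-d}$ cubes of side $h$, with corners $\boldsymbol x_i$. On the $i$th cube set

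$$b_i(\boldsymbol x)=b\big((\boldsymbol x-\boldsymbol x_i)/h\big),\qquad B_i(\boldsymbol x)=(\partial_1^kb)\big((\boldsymbol x-\boldsymbol x_i)/h\big),$$

and set both functions to zero elsewhere. For signs $\varepsilon_i=\pm1$, put

$$f_\varepsilon=1+c_0h^s\sum_i\varepsilon_ib_i,\qquad g_\varepsilon=\partial_1^kf_\varepsilon=g_0+c_0h^\sigma\sum_i\varepsilon_iB_i,$$

where $g_0=1$ if $k=0$ and $g_0=0$ otherwise. For a small constant $c_0$, all the $f_\varepsilon$ lie in $\mathcal D^+(s,L)$ and exceed $1/2$. Let $u_*$ be the coordinate of $\boldsymbol u$ that corresponds to $\partial_1^k$.

*Lower bound for arbitrary rules.* These arguments are standard; see Birgé and Massart (1995) and Tsybakov (2009, Chap. 2).

If $n^{-1/2}\le h^s$, the densities $1$ and $1+c_0n^{-1/2}\sum_ib_i$ belong to the class, and the chi-squared divergence between their sample laws is bounded. The integrand $h^\beta(u_*-g_0)\sum_iB_i$ has bounded seminorm, and its functional separates the two densities by $c_0n^{-1/2}h^{\beta-k}$. The choices $h=1$ and $1/h=\lfloor n^{1/(2s)}\rfloor$ give the lower bounds $cn^{-1/2}$ and $cn^{-(\sigma+\beta)/(2s)}$.

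The functional with integrand $(u_*-g_0)^2$ is zero at $f=1$ and equals $c_0^2h^{2\sigma}$ at every $f_\varepsilon$. Consider the chi-squared divergence of the uniform mixture of the sample laws under $f_\varepsilon$ from the law under $f=1$. With independent uniform sign vectors $\varepsilon$ and $\varepsilon'$, one plus this divergence equals

$$\mathbb E\Big(1+c_0^2h^{2s+d}\|b\|_2^2\sum_i\varepsilon_i\varepsilon_i'\Big)^n\le\exp(Cn^2h^{4s+d}).$$

Taking $h\asymp n^{-2/(4s+d)}$ gives the lower bound $cn^{-\theta}$. Hence $\mathcal R_n^{\rm all}\ge cn^{-\gamma}$.

*Lower bound for positive rules.* Let $\hat T$ be a positive rule with maximal risk $R<\infty$, and take

$$1/h=\big\lceil n^{1/(\sigma+\min(\sigma,\beta)+2k+d)}\big\rceil .$$

It remains to prove that $R\ge ch^{\sigma+\beta}$. Note that $\zeta:=nh^{2s+d}\le1$. Define the statistics

$$Z_i=h^{-d-\sigma}\,\hat T\big(B_i(u_*-g_0)\big).$$

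Let $\bar{\mathbb E}$ denote expectation when the index $i$ and the signs $\varepsilon$ are uniform and independent, and the sample comes from $f_\varepsilon$.

The integrand $(u_*-g_0)\sum_i\varepsilon_iB_i$ has seminorm at most $Ch^{-\beta}$, and its functional at $f_\varepsilon$ is $c_0h^\sigma$. By (P1),

$$|\bar{\mathbb E}\,\varepsilon_iZ_i-c_0|\le CRh^{-\sigma-\beta}.\tag{18}$$

By (P1) and (P3), the form $\hat T(\varphi\varphi')$ is a semi-inner product. By (P2), the functions $h^{-d/2}B_i$ are orthonormal for it, and $\hat T(B_i(u_*-g_\varepsilon))=h^{d+\sigma}(Z_i-c_0\varepsilon_i)$. Bessel's inequality therefore gives

$$h^{d+2\sigma}\sum_i(Z_i-c_0\varepsilon_i)^2\le\hat T\big((u_*-g_\varepsilon)^2\big).$$

The integrand on the right has seminorm at most $Ch^{-(\beta-\sigma)_+}$, and its functional vanishes at $f_\varepsilon$. Hence

$$\bar{\mathbb E}(Z_i-c_0\varepsilon_i)^2\le CRh^{-2\sigma-(\beta-\sigma)_+}.\tag{19}$$

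We now show that a small bias in (18) forces a large variance in (19). Inequalities of this type are studied by Derumigny and Schmidt-Hieber (2023). Let $p_+$ and $p_-$ be the sample densities for two sign vectors that differ only at $i$. Then $\int(\sqrt{p_+}-\sqrt{p_-})^2\le C_1c_0^2\zeta$, where $C_1$ depends only on $b$. By the Cauchy–Schwarz inequality,

$$\Big|\int Z_i(p_+-p_-)\Big|^2\le2C_1c_0^2\,\zeta\int Z_i^2(p_++p_-).$$

Averaging over $i$ and the other signs gives

$$(\bar{\mathbb E}\,\varepsilon_iZ_i)^2\le C_1c_0^2\,\zeta\,\bar{\mathbb E}Z_i^2.\tag{20}$$

We may assume that $c_0^2\le1/(16C_1)$. If the right side of (18) exceeds $c_0/2$, we are done. Otherwise (20) gives $\bar{\mathbb E}Z_i^2\ge1/(4C_1\zeta)$, and so

$$\bar{\mathbb E}(Z_i-c_0\varepsilon_i)^2\ge\tfrac12\bar{\mathbb E}Z_i^2-c_0^2\ge\frac1{16C_1\zeta}.$$

Then (19) yields $R\ge c\,n^{-1}h^{(\beta-\sigma)_+-2k-d}$. By the choice of $h$, this is at least $ch^{\sigma+\beta}$. □

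### Proof of Theorem 2

Since $\sum_l\omega_l\le C$, Lemma 3(i) gives $\mathbb E\,\mathrm{CR}(f)\le C$. Put $Z=1+\mathrm{CR}(f)+\mathrm{CR}(\hat f)$. As $f\in\mathcal D$, we have $Z\le2+2\,\mathrm{CR}(f)$, so $\mathbb EZ\le C$.

Write $H_{\boldsymbol\xi}=F_{\boldsymbol\xi}(\mathsf J\hat f)-F_{\boldsymbol\xi}(\mathsf Jf)$. The triangle inequality in (5) gives, for every $k<s$ and $l\le\bar l$,

$$\|\hat f-f\|_2\le Z2^{-j_0s},\qquad\int\|\Pi_lH_{\boldsymbol\xi}\|_2\,\langle\boldsymbol\xi\rangle^{-M}d\boldsymbol\xi\le Zr_l/\omega_l.$$

Apply (8) to $S_{j_0}(\hat f-f)$ and (9) to the remainder. This gives $\|\mathsf J(\hat f-f)\|_2\le CZ\eta$, which proves (6). It also gives $\|H_{\boldsymbol\xi}\|_2\le C|\boldsymbol\xi|Z\eta$.

Let $\varphi\in\Phi_\beta$, and decompose the coefficient in (13) as

$$c_{\boldsymbol\xi}=\sum_{l=0}^{\bar l}(S_l-S_{l-1})c_{\boldsymbol\xi}+(c_{\boldsymbol\xi}-S_{\bar l}\,c_{\boldsymbol\xi}),\qquad S_{-1}=0.$$

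The $l$th term has frequencies at most $2^l$. By (9), its supremum norm is at most $C2^{-l\beta}\langle\boldsymbol\xi\rangle^{-M}$, and the last term obeys the same bound with $l=j_0$. Therefore

$$\sup_{\varphi\in\Phi_\beta}|T_\varphi(\hat f)-T_\varphi(f)|\le CZ\Big\{\sum_{l=0}^{\bar l}\frac{2^{-l\beta}r_l}{\omega_l}+\eta\,2^{-j_0\beta}\Big\}.\tag{21}$$

Here $\eta2^{-j_0\beta}\asymp n^{-(\sigma+\beta)/(2s+d)}$. The sequence $2^{-l\beta}r_l$ is the sum of two geometric sequences:

- $n^{-1/2}2^{l(k+d/2-\beta)}$, whose end terms have orders $n^{-1/2}$ and $\eta2^{-j_0\beta}$;
- $2^{-l\beta}\rho_l$, whose end terms have orders $n^{-\theta}$ and $\eta^22^{-j_0\beta}$.

If the ratio of such a sequence is not one, its sum with weights $1/\omega_l$ is at most a constant times its larger end term. If the ratio is one, a factor $(\log n)^3$ appears. For the second sequence this factor is absorbed, because $\eta(\log n)^3\le C$. For the first it occurs only when $\beta=k+d/2$. Taking expectations in (21) proves (7). □

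### Proof of Theorem 3

We intersect confidence sets over increasing smoothness, in the manner of Lepskii (1990). To show that the intersection is nonempty, we exhibit a density that reproduces the linear part of the sampling error. The construction is first carried out for a fixed integer $q\ge3$. Let $\mathcal S_q=\{i/q!:1\le i\le q\cdot q!\}$. Until $q$ is allowed to grow, constants may depend on it.

*Estimated arrays.* Fix $s\in\mathcal S_q$ and $k<s$, and take $L=q$. For arrays indexed by $(\boldsymbol\nu,\boldsymbol\xi)\in\mathbb Z^d\times\mathbb R^N$, define the norm

$$\|\mathbf t\|_*=\sum_{\boldsymbol\nu}\int|\mathbf t(\boldsymbol\nu,\boldsymbol\xi)|\,\langle\boldsymbol\nu\rangle^{-\lceil s\rceil-d-1}\langle\boldsymbol\xi\rangle^{-M}d\boldsymbol\xi .$$

It does not depend on $q$. We use three arrays.

- $\mathbf T(g)$ has entries $\int e_{\boldsymbol\nu}F_{\boldsymbol\xi}(\mathsf Jg)$.
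- $\check{\mathbf T}$ has entries $\int e_{\boldsymbol\nu}\hat G_{0,\boldsymbol\xi}$, averaged over the two ways of assigning roles to the half samples. The weights are proportional to the size of the half used in Step 2.
- $\mathbf E$ has entries $(\mathbb P_n-f)[I_{e_{\boldsymbol\nu}F_{\boldsymbol\xi}}]$ if $\theta>1/2$, and is zero otherwise.

Since $\|e_{\boldsymbol\nu}\|_{(\sigma)}\le C\langle\boldsymbol\nu\rangle^{\lceil s\rceil}$, Lemma 3(ii) with $\beta=\sigma$ and Lemma 3(iii) give, uniformly over $f\in\mathcal D(s,q)$,

$$\mathbb E\|\check{\mathbf T}-\mathbf T(f)-\mathbf E\|_*=\begin{cases}O(n^{-\theta}),&\theta\le1/2,\\ o(n^{-1/2}),&\theta>1/2.\end{cases}\tag{22}$$

*A comparison density.* For an integer $D$, let $\mathcal V$ be the space of real trigonometric polynomials with frequencies at most $2^D$. Let $z\in\mathcal V$ be the solution of

$$\int wzf=(\mathbb P_n-f)[w]\quad\text{for all }w\in\mathcal V,$$

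and put $g^*=f(1+z)$. This function does not depend on $s$ or $k$. Taking $w=1$ shows that $\int g^*=1$. Expanding $z$ in an $L_2(f)$-orthonormal basis of $\mathcal V$ gives $\mathbb E\int z^2f\le(\dim\mathcal V)/n$.

A nonzero trigonometric polynomial cannot vanish on an open set, and $\mathcal D(s,q-1)$ is compact in the supremum norm. Hence the $L_2(f)$ norm on $\mathcal V$ is equivalent to $\|\cdot\|_{(s)}$, uniformly over $f\in\mathcal D(s,q-1)$. It follows that $\mathbb E\|z\|_{(s)}^2\le C_D/n$. In particular, $g^*\in\mathcal D(s,q)$ with probability tending to one, uniformly over these $f$.

If $\theta>1/2$, Taylor's formula and integration by parts give, for $\varphi=e_{\boldsymbol\nu}F_{\boldsymbol\xi}$,

$$T_\varphi(g^*)-T_\varphi(f)=\int I_\varphi zf+O\big(|\boldsymbol\xi|^2\|z\|_{(s)}^2\big).$$

The integral equals $(\mathbb P_n-f)[I']$, where $I'$ is the $L_2(f)$ projection of $I_\varphi$ onto the complex span of $\mathcal V$. By (9) and (14),

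$$\|I_\varphi-I'\|_{L_2(f)}\le\|I_\varphi-S_DI_\varphi\|_\infty\le C2^{-D(\sigma-k)}\langle\boldsymbol\nu\rangle^{\lceil s\rceil}\langle\boldsymbol\xi\rangle^{M_0}.$$

If $\theta\le1/2$, we use only that $F_{\boldsymbol\xi}$ is Lipschitz. Thus, with $C$ independent of $D$,

$$\mathbb E\|\mathbf T(g^*)-\mathbf T(f)-\mathbf E\|_*\le\begin{cases}C_Dn^{-1/2},&\theta\le1/2,\\ C2^{-D(\sigma-k)}n^{-1/2}+C_Dn^{-1},&\theta>1/2.\end{cases}\tag{23}$$

*Confidence sets.* Put $\tau=n^{-\theta}\log n$ if $\theta\le1/2$, and $\tau=q^{-1}n^{-1/2}$ otherwise. Put also $\tau'=n^{-s/(2s+d)}\log n$. With $\tilde f$ from Step 1 for the class $\mathcal D(s,q)$, define

$$\mathcal C_s=\big\{g\in\mathcal D(s,q):\ \|g-\tilde f\|_2<2\tau',\ \ \|\mathbf T(g)-\check{\mathbf T}\|_*<2\tau\text{ for all }k<s\big\}.$$

Let $\mathcal E_s$ be the event on which all of the following hold:

- $g^*\in\mathcal D(s,q)$;
- $\|\tilde f-f\|_2<\tau'$ and $\|g^*-f\|_2<\tau'$;
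- the norms in (22) and (23) are smaller than $\tau$ for every $k<s$.

On $\mathcal E_s$ we have $g^*\in\mathcal C_s$. The set $\mathcal S_q$ is finite. By Markov's inequality, we can therefore choose first $D=D(q)$ and then $n(q)$ so that

$$\mathbb P(\mathcal E_s^c)\le\frac1{q\,|\mathcal S_q|}\quad\text{for all }n\ge n(q),\ s\in\mathcal S_q,\ f\in\mathcal D(s,q-1).\tag{24}$$

*The estimator.* Let $q=q_n$ be the largest integer with $3\le q\le\log n$ and $n(q)\le n$. Then $q_n\to\infty$. Let $\hat s$ be the largest element of $\mathcal S_q$ for which the intersection of the sets $\mathcal C_s$ with $s\le\hat s$ is nonempty. Choose $f_n^*$ in that intersection. If $q_n$ or $\hat s$ does not exist, put $f_n^*=1$.

The inequalities defining $\mathcal C_s$ are strict, and convolution with a Fejér kernel preserves every $\mathcal D(s,q)$. So $f_n^*$ can be chosen measurably from a countable set of nonnegative trigonometric polynomials.

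*Conclusion.* Let $\|f\|_{(s_0)}<\infty$. For large $n$, we have $f\in\mathcal D(s,q_n-1)$ for every $s\le s_0$. By (24), with probability at least $1-1/q_n$, all the events $\mathcal E_s$ with $s\in\mathcal S_{q_n}$ and $s\le s_0$ occur. Then $g^*$ belongs to all the corresponding sets $\mathcal C_s$, and so does $f_n^*$.

Fix a rational $s$ with $k<s\le s_0$. It belongs to $\mathcal S_{q_n}$ for large $n$. With probability tending to one,

$$\|f_n^*\|_{(s)}\le\log n,\qquad\|f_n^*-f\|_2\le3\tau',\qquad\|\mathbf T(f_n^*)-\mathbf T(f)-\mathbf E\|_*\le3\tau.\tag{25}$$

Split $f_n^*-f$ with $S_{j_0}$ and use (8) and (9). The first two bounds in (25) give

$$\|\mathsf J(f_n^*-f)\|_2\le Cn^{-(s-k)/(2s+d)}\log n.$$

Splitting instead with $S_j$, where $2^j$ is a small power of $n$, shows that $\|\mathsf J(f_n^*-f)\|_\infty\to0$ in probability.

We may therefore replace $\varphi$ by an infinitely differentiable, compactly supported function that agrees with it near the graph of $\mathsf Jf$. Such a function is a superposition of the $e_{\boldsymbol\nu}F_{\boldsymbol\xi}$, with coefficients that decay faster than any power. The last bound in (25) then gives

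$$|T_\varphi(f_n^*)-T_\varphi(f)|\le C_\varphi\,n^{-\theta}\log n\qquad\text{if }\theta\le1/2,$$

$$\big|T_\varphi(f_n^*)-T_\varphi(f)-(\mathbb P_n-f)[I_\varphi]\big|\le C_\varphi\,q_n^{-1}n^{-1/2}\qquad\text{if }\theta>1/2,$$

where $C_\varphi$ does not depend on $q_n$. The exponents are continuous in $s$. Taking $s$ close enough to $s_0$ proves (i)–(iii). □
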